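# Lower Bounds for Constraint Propagation with Functions of Large Scope

Claude

*Autonomous unpublished manuscript*

**Abstract.** Apt showed that commutativity reduces the work of constraint propagation algorithms and that semi-commutativity reduces it to a single pass. We study how much more can be gained if the functions themselves may be redesigned. We admit all functions that involve at most $k$ variables and preserve the solutions of the subproblem on these variables. For binary constraints on a fixed graph, and growing domain size $d$, we count the applications needed in the worst case to detect the inconsistencies that $j$-consistency detects, where $2\le j\le k$.

One pass is known to suffice if the treewidth is below $k$. We prove that on every other graph matching arc consistency takes $\Theta(d)$ applications, as for `AC-3`. If the treewidth exceeds a fixed polynomial in $k$, matching $j$-consistency takes $\Theta(d^{j-1})$ applications. On the complete graph with $k+1$ vertices, where a function may involve all variables but one, it still takes $d^{j-1-o(1)}$. The last bound rests on a clock whose state is shared among the variables by means of a Behrend-type code.

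## 1. Introduction

### 1.1 Motivation

A constraint propagation algorithm simplifies a constraint satisfaction problem (CSP) by repeatedly applying functions, each of which inspects a few variables. Apt [2000] derived the classic algorithms of this kind from one generic iteration algorithm. Commutativity of the functions accounts for the savings made by `AC-3` and `PC-2`. Semi-commutativity accounts for the fact that the directional algorithms `DAC` and `DPC` apply each function only once.

The two savings differ in size. On a fixed set of variables with domains of size $d$, `AC-3` makes $O(d)$ function applications and `PC-2` makes $O(d^2)$. The number made by a directional algorithm does not depend on $d$, but such an algorithm detects fewer inconsistencies.

One may hope to combine both advantages by using functions on more variables. Indeed, Apt notes that his single-pass framework covers the adaptive consistency algorithm of Dechter and Pearl [1988]. That algorithm decides consistency outright, using functions on $k$ variables, when the constraint graph has treewidth below $k$. What happens on the other graphs? Can one pass of wide functions do at least the work of `AC-3`? Can they do the work of `PC-2` in, say, $O(d)$ applications?

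Let $T_G(j,k,d)$ be the worst-case number of applications of solution-preserving functions on at most $k$ variables needed to refute a binary CSP on the graph $G$ that $j$-consistency refutes. Arc consistency is the case $j=2$ and path consistency the case $j=3$. The functions and their order may depend on the CSP, so every use of commutativity or semi-commutativity is covered. Ordinary $j$-consistency gives the upper bound $O(d^{j-1})$. We prove the following, with constants depending on $G$ and $k$.

1. If $G$ has treewidth at least $k\ge2$, then $T_G(2,k,d)=\Theta(d)$.
2. If $3\le j\le k$ and $G$ has treewidth at least $k^C$, where $C$ is an absolute constant, then $T_G(j,k,d)=\Theta(d^{j-1})$.
3. If $3\le j\le k$ and $G$ has the complete graph $K_{k+1}$ as a minor, then $T_G(j,k,d)=d^{j-1-o(1)}$.

So on a complete graph, the setting of path consistency, widening the functions leaves the exponent unchanged until a single function involves all the variables.

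The closest earlier result is due to Berkholz [2014]. Extending work of Ladkin and Maddux [1994] and of Berkholz and Verbitsky [2013], he constructed, for large $n$ and $d$, CSPs with $n$ variables on which $j$-consistency needs $\Omega(n^{j-1}d^{j-1})$ nested steps. That theorem concerns $k=j$ and specially built graphs. We obtain the same exponent of $d$ against every larger $k$, on prescribed graphs, but we do not study the dependence on $n$. Atserias, Bulatov and Dalmau [2007] showed that treewidth governs when $k$-consistency detects *all* inconsistencies. Our first result says that, with a number of steps independent of $d$, the same threshold governs when it can keep up with arc consistency.

Lower bounds that withstand extra width are also known for resolution and for the Weisfeiler–Leman algorithm (Berkholz and Nordström [2016], de Rezende et al. [2024], Göös et al. [2024]). There the number of variables grows, and to our knowledge none of these bounds retains the optimal exponent. For example, de Rezende et al. obtain $\Omega(n^{k/(c+1)})$ iterations when the dimension is raised from $k$ to $k+c-1$.

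### 1.2 Example

Consider four tasks. The value of a task consists of a finishing time in $\{0,\dots,H-1\}$ and the name of another task, which has to finish strictly earlier. There is no solution, since some task finishes first. Arc consistency discovers this by removing the values with time 0, then those with time 1, and so on.

A function on all four tasks finds the inconsistency at once. A function on three tasks is of much less help, because the earliest of the three can name the fourth. When we next inspect a triple containing the fourth task, that task can take a slightly earlier time and name the task now left out. Thus a number of inspections proportional to $H$ is needed.

To obtain a bound close to $d^2$ in this way, we need a time that is too large to be stored in one variable. It has to be spread over several variables, even though these receive their values at different moments. This is the main difficulty addressed below.

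### 1.3 Plan of the Paper

In Section 2 we define the refutations under study and relate them to a game. Section 3 treats arc consistency. Section 4 shows how to transfer a CSP from a complete graph to other graphs. We use this in Section 5 for graphs of large treewidth and in Section 6 for graphs with a $K_{k+1}$ minor. Section 7 summarizes the results. Two auxiliary proofs are given in the Appendix.

## 2. Refutations of Bounded Scope

A *CSP on a graph* $G$ has a variable with a finite domain for each vertex and a binary constraint for each edge. A *partial solution* is an assignment to some of the variables that satisfies the constraints between them.

**Definition 2.1.** A *$j$-strategy* is a nonempty family $\mathcal H$ of partial solutions, each on at most $j$ variables, such that

- $\mathcal H$ is closed under restriction;
- each member on fewer than $j$ variables can be extended within $\mathcal H$ to any further variable.

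A CSP is *$j$-inconsistent* if it has no $j$-strategy. □

This is the standard description of the CSPs for which strong $j$-consistency cannot be established (Kolaitis and Vardi [2000]). For $j=2$ it means that `AC-3` empties a domain. For $j=3$ and at least three variables it means that `PC-2`, run after universal constraints are added on the non-edges, empties a constraint.

**Definition 2.2.** For each set $Z$ of at most $k$ variables we maintain a relation $R_Z$, initially the set of partial solutions on $Z$.

- A *$k$-step* selects a set $S$ of at most $k$ variables and shrinks the relations $R_Z$ with $Z\subseteq S$. Every assignment on $S$ that satisfied all these relations before the step must satisfy them afterwards.
- A *$k$-refutation* is a sequence of $k$-steps after which some relation is empty.
- For $2\le j\le k$, $T_G(j,k,d)$ is the maximum length of a shortest $k$-refutation, taken over all $j$-inconsistent CSPs on $G$ with domains of size at most $d$. □

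For binary constraints, an application of Apt's projection function $\pi_i$ is a 2-step. An application of his path consistency function $f^z_{x,y}$ is a 3-step. The following two bounds are well known. For completeness they are proved in the Appendix.

**Note 2.3 (Upper Bounds).** *Let $G$ have $n$ vertices and let $2\le j\le k$.*

*(i) $T_G(j,k,d)\le\sum_{i<j}\binom ni d^i$.*

*(ii) If $G$ has treewidth below $k$, then $T_G(j,k,d)\le n$.*

For the lower bounds we use a version of the existential pebble game. A *position* of the *$k$-game* is a partial solution on at most $k$ variables. In a round, Spoiler restricts the position to a subset $Z$ of its variables and names a set $S\supseteq Z$ with $|S|\le k$. Duplicator has to extend the restricted position to a position on $S$. She *survives $t$ rounds* if, starting from the empty position, she can answer $t$ times whatever Spoiler does.

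**Lemma 2.4 (Game).** *If Duplicator survives $t$ rounds of the $k$-game, then every $k$-refutation has at least $t$ steps.*

*Proof.* Let $\mathcal H_i$ be the set of positions from which she can answer $i$ more times, so $\mathcal H_{i+1}\subseteq\mathcal H_i$. We claim that after $i$ steps $h|_Z\in R_Z$ for every $h\in\mathcal H_i$ and every subset $Z$ of its variables. For $i=0$ this is clear.

Suppose that step $i+1$ selects $S$, and let $h\in\mathcal H_{i+1}$. If $Z\not\subseteq S$, then $R_Z$ does not change. Otherwise $h|_Z$ extends to some $h'\in\mathcal H_i$ on $S$. By induction $h'$ satisfies all relations on subsets of $S$ before the step, and hence after it. This proves the claim.

The empty position lies in $\mathcal H_t$, so $\mathcal H_{t-1}$ has a member on every set of at most $k$ variables. Therefore no relation is empty after fewer than $t$ steps. □

The proof is unchanged if a step acts on all sets $S$ simultaneously. So our lower bounds also hold for the number of parallel rounds.

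## 3. A Lower Bound for Arc Consistency

We extend the example of Subsection 1.2 to arbitrary graphs. The resulting CSP is a relative of the graph ordering principle of Segerlind, Buss and Impagliazzo [2004]. Following Atserias, Bulatov and Dalmau [2007], we derive Duplicator's moves from the theorem of Seymour and Thomas [1993]:

> If $G$ has treewidth at least $k$, then one can assign to each set $Z$ of at most $k$ vertices a component $\beta(Z)$ of $G-Z$ in such a way that $Z\subseteq S$ implies $\beta(S)\subseteq\beta(Z)$.

**Theorem 3.1 (Arc Consistency).** *Let $G$ have $n$ vertices, maximum degree $\Delta$ and treewidth at least $k\ge2$. Then*
$$T_G(2,k,d)\ \ge\ \lfloor d/(\Delta n)\rfloor-1 .$$
*Consequently $T_G(2,k,d)=\Theta(d)$.*

*Proof.* We may assume that $G$ is connected, since the vertices outside a component of treewidth at least $k$ can be given one value and trivial constraints. Put $H=\lfloor d/\Delta\rfloor$. We may also assume $H\ge n$.

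A value of $u$ consists of a *height* in $\{0,\dots,H-1\}$ and a neighbour to which $u$ *points*. The constraint on an edge says that if one end points to the other, then the latter has smaller height.

This CSP is 2-inconsistent. Otherwise take a value of least height occurring in a 2-strategy. Extending it to the vertex to which it points yields a smaller height.

Duplicator maintains an assignment to all vertices and a vertex $\rho\in\beta(S)$, where $S$ is the set last named by Spoiler. Her invariant is that every vertex other than $\rho$ points to a vertex of smaller height. In particular $\rho$ has the least height. Since $\rho\notin S$, the restriction of the assignment to $S$ is a position, and this is her answer.

Initially she chooses any $\rho$. She gives each $u$ the height $H-n+\operatorname{dist}(u,\rho)$ and lets each $u\ne\rho$ point along a shortest path to $\rho$.

When Spoiler retains $Z\subseteq S$ and names $S'\supseteq Z$, she picks $\rho'\in\beta(S')$. Both $\rho$ and $\rho'$ lie in $\beta(Z)$, so there is a path $\rho=u_0,\dots,u_\ell=\rho'$ avoiding $Z$. Let $h$ be the height of $\rho$. She gives $u_i$ the height $h-i$ and, for $i<\ell$, lets it point to $u_{i+1}$. The values on $Z$ are unchanged. No height has increased, so the invariant holds for $\rho'$.

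The least height starts at $H-n$ and drops by less than $n$ in each round. So she survives $\lfloor H/n\rfloor-1$ rounds. The Game Lemma 2.4 and the Upper Bounds Note 2.3 complete the proof. □

If all natural numbers are allowed as heights, the CSP is still 2-inconsistent, and Duplicator survives any prescribed number of rounds. So with infinite domains, on a graph of treewidth at least $k$, no finite sequence of $k$-steps can replace arc consistency.

## 4. From Complete Graphs to Other Graphs

Our remaining CSPs are first built on complete graphs. In a sparse graph the values of different variables must cross on their way to being compared. Storing two values at a crossing would square the domain size and so halve the exponent. We avoid this by routing the two halves of each value separately.

**Definition 4.1.** A CSP on the complete graph with variables $1,\dots,N$ is *split* if the following holds.

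- The domain of each variable $x$ has the form $E_x\times Q\times Q$. The three components are the *header*, the *left part* and the *right part*. The *left half* of a value is its header together with its left part, and similarly for the *right half*.
- Each constraint is the conjunction of a *left condition* on the two left halves and a *right condition* on the two right halves. □

**Definition 4.2.** A *layout* of $N$ variables in $G$ consists of connected vertex sets $V_x^\sigma$, one for each variable $x$ and each side $\sigma\in\{\mathrm L,\mathrm R\}$, such that

- $V_x^{\mathrm L}$ and $V_x^{\mathrm R}$ share a designated vertex, the *home* of $x$;
- any two sets of the same side share a vertex or are joined by an edge;
- each vertex lies in at most two of the $2N$ sets.

The layout has *overlap* $c$ if each vertex lies in sets of at most $c$ variables. □

**Note 4.3 (Minors).** *A graph with a $K_N$ minor has a layout of $N$ variables with overlap 1. A graph with an $N\times(2N+1)$ grid minor has one with overlap 2.*

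*Proof.* In the first case let both $V_x^{\mathrm L}$ and $V_x^{\mathrm R}$ be the branch set of $x$.

In the grid, number the rows $1,\dots,N$ and the columns $-N,\dots,N$. Let $V_x^{\mathrm R}$ consist of column $x$ and the part of row $x$ in columns $0,\dots,N$. Let $V_x^{\mathrm L}$ be its mirror image. The home of $x$ is the vertex in row $x$ and column 0. For a grid minor, replace each grid vertex by its branch set and choose each home within the corresponding branch set. □

**Lemma 4.4 (Layout).** *Let $\mathcal P$ be a split CSP with at most $h$ headers per variable, and let $G$ have a layout of its variables with overlap $c$. There is a CSP $\mathcal P_G$ on $G$, with domains of size at most $(h|Q|)^2$, such that*

*(i) if $j\ge3$ and $\mathcal P$ is $j$-inconsistent, then so is $\mathcal P_G$;*

*(ii) if Duplicator survives $t$ rounds of the $ck$-game on $\mathcal P$, then she survives $t$ rounds of the $k$-game on $\mathcal P_G$.*

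*Proof.* A value of a vertex $v$ stores a $\sigma$-half of a value of $x$ for each set $V_x^\sigma$ containing $v$. If it stores both halves for one variable, their headers must agree. For two halves of the same side, stored at one vertex or at adjacent vertices, we require the following. If they belong to the same variable, they are equal. Otherwise they satisfy the condition of that side.

(i) Suppose that $\mathcal H$ is a $j$-strategy for $\mathcal P_G$. The homes are distinct, and a value at the home of $x$ is a value of $x$. So the members of $\mathcal H$ defined on homes only can be read as assignments for $\mathcal P$. They form a $j$-strategy for $\mathcal P$ once we show that they are partial solutions.

Take a member of $\mathcal H$ defined on $u\in V_x^\sigma$ and $v\in V_y^\sigma$, where $x\ne y$. Let $u'$ be a neighbour of $u$ in $V_x^\sigma$. Restrict the member to $\{u,v\}$, extend it to $u'$, which is possible as $j\ge3$, and restrict it to $\{u',v\}$. This preserves the $\sigma$-halves of $x$ and $y$. In the same way $v$ can be moved within $V_y^\sigma$.

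Starting from the two homes, we thus reach equal or adjacent vertices, where the condition of side $\sigma$ is enforced. This applies to both sides, so the values at the homes satisfy the constraint on $x,y$.

(ii) When Spoiler retains or names a set of vertices, Duplicator retains or names in $\mathcal P$ the variables whose sets meet it. There are at most $ck$ of them. She reads the required halves off her answer in $\mathcal P$. □

## 5. A Lower Bound for Graphs of Large Treewidth

From now on $j\ge3$ and $m=j-1$. As in Berkholz [2014], the propagation will have to run through the states of a counter spread over $m$ variables. We hide the counter behind pointers, so that additional variables do not help Spoiler to look ahead. Pointers serve a similar purpose in Göös et al. [2024].

Fix $q\ge2$. A *cell* consists of a phase $p\in\{0,\dots,m-1\}$, carries $c_0,c_1,c_2\in\{0,1\}$ and digits $a,b\in\{0,\dots,q-1\}$. We require $c_0=1$ in phase 0 and $c_2=0$ in phase $m-1$. A sequence of cells is *legal* if it obeys two rules, in which primes refer to the later cell.

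- **C1.** For consecutive cells, $p'=(p+1)\bmod m$, and $c_0'=c_2$ unless $p'=0$.
- **C2.** For cells at distance $m$, $\ a'+qc_1'=a+c_0'$ and $b'+qc_2'=b+c_1'$.

Read $m$ consecutive cells with phases $0,\dots,m-1$ as the number $\sum_p(a_p+qb_p)q^{2p}$, which is less than $q^{2m}$. The rules say that the next $m$ cells represent this number plus one. Hence no legal sequence is infinite, while counting up from zero gives a legal sequence $z_1,z_2,\dots$ of length $mq^{2m}$.

**Lemma 5.1 (Counter).** *For $K\ge1$ there is a $j$-inconsistent split CSP with $jK+1$ variables and $|Q|=q$ on which Duplicator survives $\lfloor(q^{2m}-1)/K\rfloor$ rounds of the $K$-game. The number of headers does not depend on $q$.*

*Proof.* The two parts of a value are the digits $a$ and $b$. A header of $x$ is either *blank*, or it consists of the phase and carries of a cell and a list of $m$ distinct variables other than $x$. Variable 1 has no blank header. For a nonblank value of $x$ the constraints are as follows.

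- If $y$ is first in the list of $x$, then $y$ is nonblank, its list begins with the remaining $m-1$ entries, and the two cells obey C1.
- If $y$ is last in the list of $x$, then $y$ is nonblank and the two cells obey C2.

Each equation in C2 involves the digits of one side only, so the CSP is split.

Suppose that it has an $(m+1)$-strategy. Start with a value of $y_1=1$ in the strategy. Given $y_1,\dots,y_t$ and their values, let $y_{t+1}$ be first in the list of $y_t$. Since lists are shifted, $y_{t+1}$ is the $i$-th entry in the list of $y_{t+1-i}$ for $1\le i\le\min(m,t)$. In particular it differs from these variables. Retain their values and extend within the strategy to $y_{t+1}$. The cells obtained form an infinite legal sequence, which is impossible.

Duplicator maintains an injective partial map $\varphi$ from positive integers to variables, with $\varphi(1)=1$, such that

- each assigned nonblank variable is $\varphi(t)$ for some $t$, and holds the cell $z_t$ and the list $\varphi(t+1),\dots,\varphi(t+m)$;
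- the domain of $\varphi$ consists of 1 and these intervals $[t,t+m]$;
- no assigned blank variable is in the image of $\varphi$.

When Spoiler discards variables, she restricts $\varphi$ accordingly. She then assigns the new variables one by one. A variable outside the image becomes blank. For a variable $\varphi(t)$, she first extends $\varphi$ to $[t,t+m]$ by variables that are neither assigned nor in the image. There are enough of these, since the image and the assigned variables together never number more than $1+(m+1)K$.

If a listed variable $\varphi(t+i)$ is assigned, then by injectivity it holds $z_{t+i}$ and the corresponding list. So all constraints are satisfied. The maximum of the domain of $\varphi$ grows by at most $mK$ per round, which gives the stated number of rounds. □

**Theorem 5.2 (Large Treewidth).** *Let $3\le j\le k$. If $G$ has a $(2jk+1)\times(4jk+3)$ grid minor, then $T_G(j,k,d)=\Theta(d^{j-1})$. There is an absolute constant $C$ such that this applies to every graph of treewidth at least $k^C$.*

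*Proof.* Apply the Counter Lemma 5.1 with $K=2k$, and then the Minors Note 4.3 and the Layout Lemma 4.4. We obtain a $j$-inconsistent CSP on $G$ with domains of size $O(q^2)$ on which Duplicator survives $\Omega(q^{2m})$ rounds of the $k$-game. Choose $q=\Theta(\sqrt d)$ so that the domains have size at most $d$. The Game Lemma 2.4 and the Upper Bounds Note 2.3 give the first claim.

The second follows from the theorem of Chekuri and Chuzhoy [2016] that, for an absolute constant $c$ and all $g\ge2$, every graph of treewidth at least $g^c$ has a $g\times g$ grid minor. □

## 6. Functions on All Variables but One

In the previous section Duplicator could always point to unused variables. With only $k+1$ variables she cannot. Several values, assigned at very different moments, may point to the one unassigned variable, and a single value must then continue the count for all of them.

We therefore replace the digits by *shares*, any $m$ of which determine the shared information. Polynomial evaluation provides such shares, but checking a new share against $m$ old ones is a constraint on $m+1$ variables. The next lemma makes binary checks sufficient.

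Given maps $e_1,\dots,e_N:\Sigma\to A$, call $e_x(\alpha)$ the *share* of the symbol $\alpha$ at $x$. Call $u$ at $x$ and $v$ at $y$ *compatible* if $u=e_x(\alpha)$ and $v=e_y(\alpha)$ for some $\alpha\in\Sigma$. In this section implied constants depend on $N$, and logarithms are to base 2.

**Lemma 6.1 (Sharing).** *Let $m<N$ and $r\ge1$. There are sets $\Sigma,A$ with*
$$2^{mr^2-O(r)}\le|\Sigma|\le2^{mr^2},\qquad |A|\le2^{r^2+O(r)},$$
*and maps $e_1,\dots,e_N:\Sigma\to A$ with the following properties.*

*(i) The shares of a symbol at any $m$ distinct variables determine the symbol.*

*(ii) Suppose that $u_0,\dots,u_m$, at distinct variables $x_0,\dots,x_m$, are pairwise compatible. If $u_\ell=e_{x_\ell}(\alpha)$ for all $\ell<m$, then $u_m=e_{x_m}(\alpha)$.*

The proof is in the Appendix. It uses the sphere argument of Behrend [1946], which underlies the graphs of Ruzsa and Szemerédi [1978]. Prescribing inner products to handle larger cliques is an idea of Gowers and Janzer [2021].

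Order $\Sigma$ arbitrarily. A *time* is a word in $\Sigma^r$, and times are ordered lexicographically. A *difference* is a triple $(s,\alpha,\alpha')$ with *level* $s\in\{1,\dots,r\}$ and symbols $\alpha<\alpha'$. For times $\tau<\tau'$ put
$$\operatorname{diff}(\tau,\tau')=(s,\tau[s],\tau'[s]),$$
where $s$ is the first index at which they differ. Define a partial product of differences by
$$
(s,\alpha,\alpha')\cdot(t,\gamma,\gamma')=
\begin{cases}
(s,\alpha,\alpha')&\text{if }s<t,\\
(t,\gamma,\gamma')&\text{if }s>t,\\
(s,\alpha,\gamma')&\text{if }s=t\text{ and }\alpha'=\gamma .
\end{cases}
$$
Inspecting the three cases shows that
$$\operatorname{diff}(\tau,\tau'')=\operatorname{diff}(\tau,\tau')\cdot\operatorname{diff}(\tau',\tau'')\qquad\text{for }\tau<\tau'<\tau''. \tag{1}$$

Each variable will store its shares of the time at which it was assigned, and the differences from the times of the variables then assigned. To recognize outdated information we use a bounded supply of tags, in the spirit of the time-stamps of Israeli and Li [1993].

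**Definition 6.2.** The *clock CSP* has variables $1,\dots,N$. A value of $y$ consists of $r$ elements of $A$, its *shares*, and a header. The header contains

- a *tag* in $\{1,\dots,N^2\}$;
- a variable other than $y$, to which $y$ *points*;
- for each $w\ne y$, at most one *record on $w$*, which is a pair of a tag and a difference, with no record on the variable pointed to;
- for each $w\ne y$, a set of tags *banned for $w$*.

Given values of $x$ and $y$, we say that $y$ *knows* $x$ *with difference* $\delta$ if its record on $x$ consists of the tag of $x$ and $\delta$. For all distinct $x,y$ we impose the following.

- **K1.** $y$ does not ban for $x$ the tag of $x$.
- **K2.** If $y$ knows $x$ with difference $(s,\alpha,\alpha')$, then their $i$-th shares are compatible for all $i<s$. Moreover, the $s$-th share of $x$ is $e_x(\alpha)$ and that of $y$ is $e_y(\alpha')$.
- **K3.** If $x$ points to $y$, then $y$ knows $x$, with some difference $\delta$. Moreover, for each record $(g,\varepsilon)$ of $x$ on a variable $w$, either $y$ bans $g$ for $w$, or $\varepsilon\cdot\delta$ is defined and $y$ has the record $(g,\varepsilon\cdot\delta)$ on $w$. □

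Each of these conditions involves the values of $x$ and $y$ only, so the CSP is binary.

**Lemma 6.3 (Inconsistency).** *The clock CSP is $(m+1)$-inconsistent.*

*Proof.* Suppose that $\mathcal H$ is an $(m+1)$-strategy. We construct an infinite sequence $y_1,y_2,\dots$ of variables, each term with a value of its own, such that

- any at most $m+1$ consecutive terms are distinct variables and form a member of $\mathcal H$;
- $y_i$ knows $y_\ell$, with a difference $\delta_{\ell,i}$, whenever $0<i-\ell\le m$.

Start with any member of $\mathcal H$ on one variable. Given the terms up to $y_i$, retain the last $\min(m,i)$ of them, and let $y_{i+1}$ be the variable to which $y_i$ points. It is not among the retained variables, because $y_i$ has records on all of these except itself. Extend within $\mathcal H$ to $y_{i+1}$.

By K3, $y_{i+1}$ knows $y_i$. By K1 it does not ban the tag of any other retained $y_\ell$. So by K3 it knows $y_\ell$, and
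$$\delta_{\ell,i+1}=\delta_{\ell,i}\cdot\delta_{i,i+1}. \tag{2}$$
This completes the construction.

Write $\delta_{i,i+1}=(s_i,\alpha_i,\alpha'_i)$. By (2) and induction, the level of $\delta_{\ell,i}$ is $\min(s_\ell,\dots,s_{i-1})$. Moreover, if this minimum is attained only by $s_c$, then $\delta_{\ell,i}=\delta_{c,c+1}$.

Let $s$ be the least number that occurs infinitely often among the $s_i$. Discard an initial segment so that all $s_i\ge s$. Let $a<b$ be successive indices with $s_a=s_b=s$. We claim that $\alpha'_a=\alpha_b$.

*Case 1.* $b-a<m$.

By (2) the product $\delta_{a,b}\cdot\delta_{b,b+1}$ is defined. Its factors are $(s,\alpha_a,\alpha'_a)$ and $(s,\alpha_b,\alpha'_b)$, so $\alpha'_a=\alpha_b$.

*Case 2.* $b-a\ge m$.

Let $u_\ell$ be the $s$-th share of the term $y_\ell$. We show by induction on $\ell$ that
$$u_\ell=e_{y_\ell}(\alpha'_a)\qquad\text{for }a<\ell\le b. \tag{3}$$
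For $\ell\le a+m$ we have $\delta_{a,\ell}=(s,\alpha_a,\alpha'_a)$, so (3) follows from K2. For $a+m<\ell\le b$, all differences between the terms $y_{\ell-m},\dots,y_\ell$ have level greater than $s$. By K2 their $s$-th shares are pairwise compatible, so (3) follows from the Sharing Lemma 6.1(ii).

On the other hand, for the $m$ indices $\ell$ with $b-m<\ell\le b$ we have $\delta_{\ell,b+1}=(s,\alpha_b,\alpha'_b)$. Hence $u_\ell=e_{y_\ell}(\alpha_b)$ by K2. Together with (3) and the Sharing Lemma 6.1(i), this gives $\alpha'_a=\alpha_b$.

In both cases $\alpha_a<\alpha'_a=\alpha_b$. The indices of level $s$ thus yield an infinite increasing sequence in the finite set $\Sigma$, a contradiction. □

**Lemma 6.4 (Survival).** *Duplicator survives $\lfloor|\Sigma|^r/N\rfloor$ rounds of the $(N-1)$-game on the clock CSP.*

*Proof.* She assigns the requested variables one by one, each at the least time not used before. A round uses fewer than $N$ times, so it suffices to show that she can always assign a further variable.

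Suppose that she has to assign $y$ at time $\tau_y$. Let $Y$ be the set of currently assigned variables, so $|Y|\le N-2$. For $w\in Y$ let $\tau_w$ be the time of its current value. She chooses the value of $y$ as follows.

- The $i$-th share is $e_y(\tau_y[i])$.
- It points to a variable outside $Y\cup\{y\}$.
- It has records exactly on the variables $w\in Y$. The record on $w$ consists of the tag of $w$ and $\operatorname{diff}(\tau_w,\tau_y)$.
- For each $w\ne y$ it bans the tags occurring in records on $w$ held by members of $Y$, except the current tag of $w$ if $w\in Y$.
- Its tag differs from every tag that a member of $Y$ records on $y$ or bans for $y$.

Each set of banned tags has at most $N-2$ elements. So the last item excludes at most $(N-2)(N-1)<N^2$ tags, and a tag is available.

By the third and the last item, the following holds throughout. For currently assigned $x$ and $w$, the value of $x$ knows $w$ if and only if $\tau_w<\tau_x$, and the difference is then $\operatorname{diff}(\tau_w,\tau_x)$.

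We check the constraints between $y$ and $x\in Y$. Condition K1 holds in both directions by the choice of the bans and of the tag. Condition K2 holds because $x$ does not know $y$, while $y$ knows $x$ with the true difference and both hold true shares.

For K3, note that $y$ does not point to $x$. Suppose that $x$ points to $y$. Then $y$ knows $x$, as required. Let $(g,\varepsilon)$ be a record of $x$ on $w$, so $w\ne y$. If $w\in Y$ and $g$ is its current tag, then $\varepsilon=\operatorname{diff}(\tau_w,\tau_x)$, and by (1) the value of $y$ has the required record. Otherwise $y$ bans $g$ for $w$. □

**Theorem 6.5 (All but One).** *Let $3\le j\le k$ and let $G$ have a $K_{k+1}$ minor. Then*
$$T_G(j,k,d)\ \ge\ d^{\,j-1}\,2^{-O((\log d)^{2/3})}.$$
*Consequently $T_G(j,k,d)=d^{\,j-1-o(1)}$.*

*Proof.* Take the clock CSP with $N=k+1$ and $r$ even. Regard the first $r/2$ shares as the left part and the others as the right part. Conditions K1 and K3 involve the headers only. Given the headers, K2 is a conjunction of conditions on single share positions. So the CSP is split, with $|Q|=|A|^{r/2}\le2^{r^3/2+O(r^2)}$. The number of headers is at most
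$$N^2\cdot N\cdot\bigl(1+N^2r|\Sigma|^2\bigr)^N\cdot2^{N^3}=2^{O(r^2)}.$$

Now combine the Inconsistency Lemma 6.3, the Survival Lemma 6.4, the Minors Note 4.3 and the Layout Lemma 4.4. We obtain a $j$-inconsistent CSP on $G$ with domains of size at most $2^{r^3+cr^2}$, for a constant $c$. On it Duplicator survives $2^{mr^3-O(r^2)}$ rounds of the $k$-game.

Choose the largest even $r$ with $r^3+cr^2\le\log d$. Then $r^3=\log d-O((\log d)^{2/3})$. The Game Lemma 2.4 and the Upper Bounds Note 2.3 give the result. □

## 7. Conclusions

We bounded the number of function applications needed to match a given notion of local consistency, when each function may involve $k$ variables. The table collects the bounds for a fixed graph $G$.

| Notion to be matched | Assumption on $G$ | Number of $k$-steps | Result |
|---|---|---|---|
| $j$-consistency, $2\le j\le k$ | treewidth below $k$ | $O(1)$ | Note 2.3 (known) |
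| arc consistency | treewidth at least $k$ | $\Theta(d)$ | Theorem 3.1 |
| $j$-consistency, $3\le j\le k$ | treewidth at least $k^C$ | $\Theta(d^{j-1})$ | Theorem 5.2 |
| $j$-consistency, $3\le j\le k$ | $K_{k+1}$ minor | $d^{j-1-o(1)}$ | Theorem 6.5 |

These bounds apply to every instance of Apt's generic algorithms whose functions are $k$-steps. In particular, if a single pass of length independent of $d$ detects on $G$ all that `AC-3` detects, then $G$ has treewidth below $k$. In that case a single pass can decide consistency. Under the assumptions of Theorem 5.2, the worst-case number of applications made by `PC-2` can be reduced only by a factor independent of $d$. Under those of Theorem 6.5 it can be reduced only by a factor $d^{o(1)}$. The bounds do not concern the cost of a single application.

Two questions remain open for $3\le j<k$. We do not know whether the subpolynomial loss in Theorem 6.5 is necessary. Nor do we know whether treewidth at least $k$ alone forces the exponent $j-1$. For graphs covered by neither Theorem 5.2 nor Theorem 6.5, we have only the bound $\Omega(d)$ that follows from Theorem 3.1.

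## Appendix

*Proof of the Upper Bounds Note 2.3.* For a set $Z$ and a variable $v\notin Z$, consider the step that deletes from $R_Z$ the tuples having no extension to $v$ that satisfies all relations on subsets of $Z\cup\{v\}$. Call it the *projection* for $(Z,v)$.

(i) Apply projections with $|Z|<j$ as long as one of them deletes a tuple. This takes at most $\sum_{i<j}\binom ni d^i$ steps. If $R_\emptyset$ were then nonempty, the assignments on at most $j$ variables that satisfy all relations on subsets of their variables would form a $j$-strategy.

(ii) The graph $G$ has a chordal supergraph with an ordering $v_1,\dots,v_n$ in which the earlier neighbours of each $v_i$ form a clique $Z_i$ of size below $k$. Apply the projections for $(Z_i,v_i)$ in the order $i=n,\dots,1$, and suppose that no relation becomes empty.

We assign $v_1,\dots,v_n$ in turn, so that the assignment on $Z_i\cup\{v_i\}$ satisfies the relations on its subsets as they stood before the projection for $(Z_i,v_i)$. The clique $Z_i$ is empty or contained in $Z_\ell\cup\{v_\ell\}$, where $v_\ell$ is its last vertex. The projection for $(Z_\ell,v_\ell)$ was applied later than that for $(Z_i,v_i)$. So in either case the tuple assigned to $Z_i$ survived the projection for $(Z_i,v_i)$, and it can be extended to $v_i$.

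The result is a solution. Its restrictions form a $j$-strategy, which is a contradiction. □

*Proof of the Sharing Lemma 6.1.* Put $L=2^r$ and consider the tuples $\alpha=(a_0,\dots,a_{m-1})$ of vectors in $\{0,\dots,L-1\}^r$. There are $2^{mr^2}$ of them. Their Gram matrices $(\langle a_i,a_{i'}\rangle)$ take at most $(rL^2)^{m^2}=2^{O(r)}$ values. Let $\Sigma$ be a largest set of tuples with a common Gram matrix, and put
$$e_x(\alpha)=\sum_{i<m}x^ia_i .$$
These vectors lie in $A=\{0,\dots,mN^mL\}^r$, which has size $2^{r^2+O(r)}$.

(i) A polynomial of degree below $m$ is determined by its values at $m$ distinct points. Apply this to each coordinate.

(ii) As the Gram matrix is fixed, the number $g_{xy}=\langle e_x(\gamma),e_y(\gamma)\rangle$ does not depend on $\gamma\in\Sigma$. Pairwise compatibility therefore gives $\langle u_\ell,u_{\ell'}\rangle=g_{x_\ell x_{\ell'}}$ for all $\ell,\ell'$, including $\ell=\ell'$.

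By Lagrange interpolation there are reals $\lambda_0,\dots,\lambda_m$ with $\lambda_m=1$ and $\sum_\ell\lambda_\ell e_{x_\ell}(\alpha)=0$. Then
$$\Bigl\|\sum_\ell\lambda_\ell u_\ell\Bigr\|^2=\sum_{\ell,\ell'}\lambda_\ell\lambda_{\ell'}\,g_{x_\ell x_{\ell'}}=\Bigl\|\sum_\ell\lambda_\ell e_{x_\ell}(\alpha)\Bigr\|^2=0 .$$
So both linear combinations vanish. Their terms with $\ell<m$ agree, and hence $u_m=e_{x_m}(\alpha)$. □

## References

Apt, K. R. 2000. The role of commutativity in constraint propagation algorithms. *ACM Trans. Program. Lang. Syst. 22*. arXiv:cs/0012010.

Atserias, A., Bulatov, A., and Dalmau, V. 2007. On the power of $k$-consistency. In *Proc. ICALP*.

Behrend, F. A. 1946. On sets of integers which contain no three terms in arithmetical progression. *Proc. Nat. Acad. Sci. USA 32*.

Berkholz, C. 2014. The propagation depth of local consistency. In *Proc. CP*. arXiv:1406.4679.

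Berkholz, C. and Nordström, J. 2016. Near-optimal lower bounds on quantifier depth and Weisfeiler–Leman refinement steps. In *Proc. LICS*.

Berkholz, C. and Verbitsky, O. 2013. On the speed of constraint propagation and the time complexity of arc consistency testing. arXiv:1303.7077.

Chekuri, C. and Chuzhoy, J. 2016. Polynomial bounds for the grid-minor theorem. *J. ACM 63*.

Dechter, R. and Pearl, J. 1988. Network-based heuristics for constraint-satisfaction problems. *Artif. Intell. 34*.

de Rezende, S. F., Fleming, N., Janett, D. A., Nordström, J., and Pang, S. 2024. Truly supercritical trade-offs for resolution, cutting planes, monotone circuits, and Weisfeiler–Leman. arXiv:2411.14267.

Göös, M., Maystre, G., Risse, K., and Sokolov, D. 2024. Supercritical tradeoffs for monotone circuits. Preprint; also in *Proc. STOC 2025*.

Gowers, W. T. and Janzer, B. 2021. Generalizations of the Ruzsa–Szemerédi and rainbow Turán problems for cliques. *Combin. Probab. Comput. 30*.

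Israeli, A. and Li, M. 1993. Bounded time-stamps. *Distrib. Comput. 6*.

Kolaitis, P. G. and Vardi, M. Y. 2000. A game-theoretic approach to constraint satisfaction. In *Proc. AAAI*.

Ladkin, P. B. and Maddux, R. D. 1994. On binary constraint problems. *J. ACM 41*.

Ruzsa, I. Z. and Szemerédi, E. 1978. Triple systems with no six points carrying three triangles. In *Combinatorics (Keszthely, 1976)*, Vol. II.

Segerlind, N., Buss, S., and Impagliazzo, R. 2004. A switching lemma for small restrictions and lower bounds for $k$-DNF resolution. *SIAM J. Comput. 33*.

Seymour, P. D. and Thomas, R. 1993. Graph searching and a min-max theorem for tree-width. *J. Combin. Theory Ser. B 58*.
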